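\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newcommand{\tO}{\tilde{O}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HR}{\textsf{HopRank}}

\begin{document}

\title{What Two Hops Buy: All Betweenness Centralities of an Unweighted Network within a Factor $\Gamma$ in $\tO(mn/\Gamma+m^{1.41})$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling estimates betweenness centrality up to an additive error, which says little about the many nodes whose centrality is below that error. The SaPHyRa algorithm of Thai et al.\ treats the shortest paths of two hops exactly, and in experiments it ranks such nodes far better. We ask what the 2-hop paths can guarantee in the worst case, and what they have to cost.

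We show that they turn sampling into a \emph{multiplicative} approximation for \emph{every} node. Take an unweighted graph with $n$ nodes, $m\ge n$ edges and degeneracy $\kappa$, and let $2\le\Gamma\le n$. Our randomized algorithm approximates all centralities within a factor $\Gamma$ in time $\tO(mn/\Gamma+\min\{m\kappa,m^{1.41}\})$. On sparse graphs, a factor $n^{\gamma}$ thus takes truly subquadratic time for every $\gamma>0$. For $\gamma\le0.59$ the exponent $2-\gamma$ is optimal under the $k$-Cycle hypothesis. Given the 2-hop values, the number of shortest-path searches is unconditionally optimal up to a logarithm. The 2-hop values themselves, whose direct evaluation can take quadratic time, are approximated within $1\pm\epsilon$ in time $\tO(m\kappa+n\kappa/\epsilon^2)$. Computing them exactly, or approximating all 3-hop values, is as hard as Orthogonal Vectors.
\end{abstract}

\section{Introduction}

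The betweenness centrality (BC) of a node is the probability that a random shortest path passes through it. The standard exact algorithm takes $O(mn)$ time \cite{Brandes01}, so large networks are handled by sampling. In a network of small diameter, however, the average node has BC of order about $1/n$, and many nodes have far less. A moderate sample misses these nodes and leaves their order arbitrary.

Thai, Thai, Vu and Dinh \cite{saphyra} address this with SaPHyRa. They set aside the shortest paths of length two as an \emph{exact subspace}, add up its contribution, and sample only the other paths. The measured rank correlation improves greatly. For a node of small centrality, their multiplicative guarantee is that a positive value is never estimated as zero, and they leave provable ranking as an open direction. The exact subspace is also expensive. Its cost is a sum of squared degrees, which can be $\Theta(n^2)$ on a sparse graph. \emph{How accurately can all nodes be ranked by combining the 2-hop paths with sampling, and can this be done in subquadratic time?}

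We answer both parts for unweighted graphs. The starting point is that no pair of nodes depends on $v$ more than some pair of neighbors of $v$ does. The 2-hop value of $v$ is therefore a lower bound on its centrality, and it also gives an upper bound on the variance of a suitable estimator. If the centrality is close to the 2-hop value, that value is a good estimate. If it is much larger, the sample is accurate. To make this fast, we partition the 2-hop subspace once more, into a part that is small enough to list and a part that is cheap to sample.

The results are as follows. Here $\kappa$ is the degeneracy, $\tO$ hides logarithmic factors, and the algorithms succeed with high probability.
\begin{itemize}
\item For $2\le\Gamma\le n$, the algorithm \HR{} approximates the BC of all nodes within a factor $\Gamma$ in time $\tO(mn/\Gamma+\min\{m\kappa,m^{1.41}\})$ (Theorem~\ref{thm:main}). Any two nodes whose centralities differ by a factor above $\Gamma^2$ are ordered correctly. The factor improves to $1+\epsilon$ for every node whose BC is at least $\Gamma^2/\epsilon^2$ times its 2-hop part.
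\item The 2-hop values of all nodes can be approximated within $1\pm\epsilon$ in time $\tO(m\kappa+n\kappa/\epsilon^2)$, or in time $\tO(m^{1.41}/\epsilon^2)$ (Theorem~\ref{thm:twohop}). For constant $\epsilon$, these are the classical bounds for counting triangles, up to a logarithm.
\item On sparse graphs, a polynomial improvement of the term $mn/\Gamma$ would refute the $k$-Cycle hypothesis (Corollary~\ref{cor:cycle}). Any finite factor is as hard as triangle detection (Lemma~\ref{lem:triangle}). Without any hypothesis, an algorithm that sees the graph through shortest-path searches needs $\Omega(n/\Gamma)$ of them, even if it gets the $r$-hop values for free, for any fixed $r$ (Theorem~\ref{thm:search}).
\item Exact 2-hop values, and approximate 3-hop values of all nodes, are as hard as Orthogonal Vectors, even when the degeneracy is $n^{o(1)}$ (Theorem~\ref{thm:ov}).
\end{itemize}

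\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sampling} gives the estimator and its variance bound. Section~\ref{sec:twohop} evaluates the 2-hop subspace, and Section~\ref{sec:rank} combines the two. Section~\ref{sec:lower} proves the lower bounds. We report no experiments.

\smallskip
\noindent\textbf{Related work.} BC has been estimated by sampling sources \cite{BP07,Bader07}, pairs \cite{abra} and paths \cite{RK16,kadabra,silvan}. The guarantees are additive, or relative for sufficiently central nodes \cite{Bader07,abra,silvan}. Geisberger et al.\ \cite{GSS08} combine forward and backward searches to improve the estimates of unimportant nodes in practice. Betweenness restricted to short paths is a known variant \cite{Brandes08}, and by itself it does not approximate BC even on trees \cite{FKT}. We know of no earlier algorithm that guarantees an arbitrarily small polynomial factor for all nodes of a sparse graph in truly subquadratic time.

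On the negative side, Abboud et al.\ \cite{AGV} reduce satisfiability to any finite approximation of one node's BC in sparse \emph{weighted} graphs. Dahlgaard and Evald \cite{DE16} reduce Orthogonal Vectors to its \emph{exact} computation in unweighted graphs. Several hypotheses of fine-grained complexity were refuted in 2026 \cite{AV26}. We therefore state our reductions explicitly and add an unconditional bound.

Several of our tools are borrowed. The estimator of Section~\ref{sec:sampling} is Hoeffding's decomposition \cite{Hoeffding48} applied to a matrix, and we do not claim it as new. The lists in Section~\ref{sec:twohop} follow the treatment of 4-cycles by Chiba and Nishizeki \cite{CN85}. The trials there adapt the coverage algorithm of Karp, Luby and Madras \cite{KLM89}, with a stopping rule as in \cite{DKLR00}. The exponent $1.41$ comes from the degree split of Alon, Yuster and Zwick \cite{AYZ97}. Kloks et al.\ \cite{KKM00} obtained that exponent for listing simplicial nodes, which are exactly the nodes of BC zero.

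\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a simple unweighted directed graph with $n$ nodes and at most $m$ arcs, where $m\ge n$. An undirected edge counts as two arcs. Two nodes are \emph{neighbors} if an arc joins them in either direction. The \emph{degeneracy} $\kappa$ is the least positive integer for which some order of $V$ gives each node at most $\kappa$ later neighbors. Such an order is found in linear time by repeatedly removing a node with the fewest neighbors \cite{MB83}, and $\kappa\le\sqrt{2m}$. As usual, arithmetic has unit cost. Section~\ref{sec:rank} comments on precision.

\subsection{Betweenness and its $r$-hop part}

Let $d(s,t)$ be the distance from $s$ to $t$. Let $\sigma_{st}$ count the shortest paths from $s$ to $t$, and let $\sigma_{st}(v)$ count those with $v$ as an inner node. Put $f_v(s,t)=\sigma_{st}(v)/\sigma_{st}$, or $0$ if there is no path. Define
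\[
B(v)=\sum_{s,t}f_v(s,t),\qquad B_r(v)=\sum_{d(s,t)\le r}f_v(s,t).
\]
The normalized centrality is $B(v)/(n(n-1))$. We call $B_r(v)$ the \emph{$r$-hop value}.

If $(x,z),(z,y)\in E$, we call $z$ a \emph{middle node} of $(x,y)$, and we call $(x,y)$ a \emph{wedge at $z$}. Let $c(x,y)$ be the number of middle nodes. A wedge is \emph{open} if $x\ne y$ and $(x,y)\notin E$. Then
\begin{equation}\label{eq:b2}
B_2(v)=\sum_{\text{open wedges }(x,y)\text{ at }v}\frac1{c(x,y)}.
\end{equation}

A \emph{search} from $s$ returns the acyclic graph formed by the shortest paths from $s$. Given weights $a_t\ge0$, the sums $D(v)=\sum_t a_tf_v(s,t)$ satisfy Brandes's recursion \cite{Brandes01,Brandes08}
\begin{equation}\label{eq:brandes}
D(v)=\sum_{u}\frac{\sigma_{sv}}{\sigma_{su}}\bigl(a_u+D(u)\bigr)\qquad(v\ne s),
\end{equation}
where $u$ ranges over the successors of $v$ in that graph. One search thus yields $D(v)$ for all $v$ in $O(m)$ time.

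\subsection{Quality of an answer}

\paragraph{Estimation quality} A vector $\tilde B$ is a \emph{$\Gamma$-approximation} of $B$ if $B(v)/\Gamma\le\tilde B(v)\le\Gamma B(v)$ for all $v$.

\paragraph{Ranking quality} An order of a set of nodes has \emph{resolution} $\Lambda$ if $u$ precedes $v$ whenever $B(u)>\Lambda B(v)$. Sorting a $\Gamma$-approximation in decreasing order gives resolution $\Gamma^2$.

\section{Sampling with a 2-hop variance bound}\label{sec:sampling}

Fix a node $v$ and view $f=f_v$ as an $n\times n$ matrix. Its row sums are $\row(s)$, its column sums are $\col(t)$, and its total is $B=B(v)$.

\subsection{Two-sided estimation}

Sampling rows alone has a large variance when a few rows carry much of the total. We sample rows and columns, and use their intersections to cancel this effect. Draw $s_1,\dots,s_R,t_1,\dots,t_R$ independently and uniformly from $V$, and set
\begin{equation}\label{eq:Y}
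Y_v=\frac nR\sum_i\row(s_i)+\frac nR\sum_j\col(t_j)-\frac{n^2}{R^2}\sum_{i,j}f(s_i,t_j).
\end{equation}

\begin{lemma}\label{lem:estimator}
The values $Y_v$ for all $v$ can be computed with $2R$ searches in $O(mR)$ time. Moreover, $\mathbb E\,Y_v=B(v)$ and
\[
\Var\,Y_v\le\frac{n^2}{R^2}\sum_{s,t}f_v(s,t)^2 .
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:brandes} twice from each $s_i$, first with $a_t=1$ and then with $a_t=|\{j:t_j=t\}|$. This gives the first and third terms. Searches from the $t_j$ in the reversed graph give the second.

Let $g(s,t)=f(s,t)-\row(s)/n-\col(t)/n+B/n^2$. Substitution gives
\[
Y_v=B-\frac{n^2}{R^2}\sum_{i,j}g(s_i,t_j).
\]
All rows and columns of $g$ sum to zero, so each term has mean zero. Two different terms are uncorrelated. Indeed, one of them contains a variable that the other does not, and averaging over that variable gives zero. Hence
\[
\Var\,Y_v=\frac{n^4}{R^4}\cdot R^2\cdot\frac1{n^2}\sum_{s,t}g(s,t)^2 .
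\]
Finally, $g=\Pi f\Pi$, where $\Pi$ is the orthogonal projection onto the vectors of sum zero. So $\sum g^2\le\sum f^2$.
\end{proof}

\subsection{The role of the 2-hop paths}

The next lemma is a quantitative form of the absence of false zeros in \cite{saphyra}. Write $w(v)=\min\{1,B_2(v)\}$.

\begin{lemma}\label{lem:max}
For all $v,s,t$, we have $f_v(s,t)\le w(v)$.
\end{lemma}
\begin{proof}
Assume $f_v(s,t)>0$ and let $i=d(s,v)$. Then $f_v(s,t)$ is the probability that a uniformly random shortest path from $s$ to $t$ has $v$ in position $i$. In particular it is at most $1$.

Condition on the nodes in all other positions, and let $x$ and $y$ be those in positions $i-1$ and $i+1$. We have $d(x,y)=2$, and every middle node of $(x,y)$ completes a shortest path. The conditional probability of $v$ is therefore $1/c(x,y)$ if $(x,y)$ is a wedge at $v$, and $0$ otherwise. In the first case the wedge is open, so $1/c(x,y)$ is a term of \eqref{eq:b2}.
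\end{proof}

Since $\sum f_v^2\le w(v)B(v)$, the two lemmas give the following.

\begin{corol}\label{cor:var}
We have $\Var\,Y_v\le(n/R)^2\,w(v)B(v)$. Also, $B(v)=0$ if and only if $B_2(v)=0$.
\end{corol}

\section{Evaluating the 2-hop subspace}\label{sec:twohop}

There can be quadratically many wedges, so we cannot list them all. Uniform wedge sampling is also slow, because the terms of \eqref{eq:b2} range from about $1/n$ to $1$. We show that the very small terms are few.

\subsection{Partitioning the wedges}

Fix a degeneracy order, and let $N_{>}(u)$ be the array of later neighbors of $u$. For $x\ne y$, let $P(x,y)$ be the array of middle nodes of $(x,y)$ that precede both $x$ and $y$. We build all nonempty arrays by going through the ordered pairs in $N_{>}(z)$ for each $z$. This takes $O(m\kappa)$ steps, and
\begin{equation}\label{eq:P}
\sum_{x\ne y}|P(x,y)|\le\sum_z|N_{>}(z)|^2\le m\kappa .
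\end{equation}
The arrays and the arcs are kept in hash tables.

The \emph{candidate list} $C(x,y)$ is $P(x,y)$ followed by $N_{>}(u)$, where $u$ is the earlier of $x$ and $y$. It is not stored separately. Every middle node either precedes $u$ or is a later neighbor of $u$. So \emph{each middle node occurs exactly once in $C(x,y)$}.

Call a pair $(x,y)$ \emph{special} if $x=y$, or $(x,y)\in E$, or $|P(x,y)|>\kappa$. Call it \emph{ordinary} otherwise. An ordinary wedge is open and has at most $2\kappa$ candidates. Let $S_v$ be the contribution of the special wedges to \eqref{eq:b2}, and let $W_v$ be the number of ordinary wedges at $v$.

\begin{lemma}\label{lem:special}
All $S_v$ and $W_v$ can be computed in expected time $O(m\kappa)$. Afterwards, if $W_v>0$, a uniformly random ordinary wedge at $v$ can be drawn in expected time $O(1)$.
\end{lemma}
\begin{proof}
There are at most $m$ wedges with $x=y$, and we list them directly. By \eqref{eq:P}, there are at most $2m$ other special pairs, and their candidate lists have total length at most $3m\kappa$. Scanning a list finds all middle nodes of its pair, and hence $c(x,y)$. This gives $S_v$ and the number $\lambda_v$ of special wedges at $v$, with $\sum_v\lambda_v=O(m\kappa)$. Then $W_v$ is the product of the in-degree and out-degree of $v$, minus $\lambda_v$.

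If $W_v\ge\lambda_v$, draw an in-neighbor and an out-neighbor of $v$ until the pair is ordinary. Each attempt succeeds with probability at least $1/2$. Otherwise $v$ has fewer than $2\lambda_v$ wedges, and we store its ordinary ones in advance.
\end{proof}

\subsection{Estimation on the ordinary wedges}

Suppose $W_v>0$. A \emph{trial} at $v$ first draws an ordinary wedge $(x,y)$. It then draws entries of $C(x,y)$, uniformly with replacement, until it finds a middle node. The trial \emph{succeeds} if that node is $v$.

\begin{lemma}\label{lem:trial}
A trial succeeds with probability $p=(B_2(v)-S_v)/W_v$, and takes expected time $O(\kappa p)$.
\end{lemma}
\begin{proof}
Given $(x,y)$, the middle node found is uniform, so it is $v$ with probability $1/c(x,y)$. The expected number of entries drawn is $|C(x,y)|/c(x,y)$, which lies between $1$ and $2\kappa/c(x,y)$. Now average over the wedge.
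\end{proof}

A trial is therefore cheap whenever it is unlikely to succeed. Given $\epsilon,\delta\in(0,1)$, let $q=\lceil6\epsilon^{-2}\ln(2n/\delta)\rceil$. We run trials at $v$ until $q$ have succeeded. If this takes $T_v$ trials, we output
\[
\tilde B_2(v)=S_v+W_v\,q/T_v .
\]
If $W_v=0$, we output $S_v$.

\subsection{Correctness and Complexity}

\begin{theorem}\label{thm:twohop}
For an unweighted graph and $\epsilon,\delta\in(0,1)$, one can compute estimates such that, with probability at least $1-\delta$,
\[
|\tilde B_2(v)-B_2(v)|\le\epsilon B_2(v)\quad\text{for all }v.
\]
The expected time is $O(m\kappa+n\kappa\epsilon^{-2}\log(n/\delta))$. With fast matrix multiplication, expected time $O(m^{1.41}\epsilon^{-2}\log(n/\delta))$ is also possible.
\end{theorem}
\begin{proof}
\emph{Accuracy.} Fix $v$ with $W_v>0$. It suffices to show that $|q/T_v-p|\le\epsilon p$ with probability at least $1-\delta/n$.

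If $q/T_v>(1+\epsilon)p$, then the first $\lfloor q/((1+\epsilon)p)\rfloor$ trials contain at least $q$ successes. The mean number is at most $q/(1+\epsilon)$. By the Chernoff bound, this has probability at most $e^{-\epsilon^2q/6}$.

If $q/T_v<(1-\epsilon)p$, then the first $\lfloor q/((1-\epsilon)p)\rfloor$ trials contain at most $q-1$ successes. The mean number is at least $q/(1-\epsilon)-1\ge(q-1)/(1-\epsilon)$. This has probability at most $e^{-\epsilon^2(q-1)/2}\le e^{-\epsilon^2q/6}$. The two probabilities add up to at most $\delta/n$.

\emph{Time.} We have $\mathbb E\,T_v=q/p$. By Wald's identity and Lemma~\ref{lem:trial}, the trials at $v$ take expected time $O(\kappa q)$. With Lemma~\ref{lem:special}, this gives the first bound.

\emph{The second bound.} Let $\kappa_0=\lceil m^{0.41}\rceil$. Remove nodes with at most $\kappa_0$ remaining neighbors for as long as possible. The set $Q$ that is left has at most $2m/\kappa_0$ nodes. Order the removed nodes as they were removed, put $Q$ last, and build the arrays $P$ from the removed nodes only.

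If a pair has an end outside $Q$, then its earlier end was removed, and so was every node before that end. Such pairs are handled as above, with $\kappa_0$ in place of $\kappa$. The wedges of this kind at a node form a disjoint union of two Cartesian products. So they can still be counted, listed and sampled as in Lemma~\ref{lem:special}.

Pairs inside $Q$ are handled exactly. Let $A$ be the adjacency matrix of $G[Q]$. For distinct $x,y\in Q$, we have $c(x,y)=|P(x,y)|+(A^2)_{xy}$. Put $F_{xy}=1/c(x,y)$ if $d(x,y)=2$, and $F_{xy}=0$ otherwise. A node outside $Q$ receives $F_{xy}$ for each array $P(x,y)$ that contains it. A node $v\in Q$ receives $\sum_xA_{xv}(FA^{\top})_{xv}$. The two products take time $O(|Q|^{2.38})=O(m^{1.41})$ \cite{CW90}.
\end{proof}

\noindent\textbf{Out-reach weights.} In \cite{saphyra}, the exact subspace is taken inside each bi-component, and a wedge $(x,y)$ is weighted by the product of the out-reach sizes of $x$ and $y$. The first bound of Theorem~\ref{thm:twohop} covers this version with an extra factor $O(\log n)$. Treat each bi-component separately. For each arc $(x,v)$, the special wedges cut the sorted list of out-neighbors of $v$ into intervals, and there are $O(m\kappa)$ intervals in all. Prefix sums and binary search then draw an ordinary wedge with probability proportional to its weight. With $W_v$ read as the total weight, Lemma~\ref{lem:trial} and the analysis are unchanged.

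\section{\HR: Ranking all nodes}\label{sec:rank}

\subsection{\HR{} algorithm}

For each node, Algorithm~\ref{alg:main} keeps all values that are consistent with both the 2-hop value and the sample. The condition in line~\ref{ln:int} is a convex quadratic inequality, so these values form an interval. If the interval is empty, which happens only when a random step fails, we set $L_v=U_v=h_v$.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An unweighted graph $G$, $\Gamma\in[2,n]$, $\delta\in(0,1)$}
\Output{Intervals, estimates and a ranking}
Compute $\tilde B_2$ by Theorem~\ref{thm:twohop}, with error $1/3$ and failure probability $\delta/2$\;
$R\gets\lceil6n/\Gamma\rceil$\;
$K\gets$ the least odd integer at least $8\ln(2n/\delta)$\;
Compute $K$ independent copies of $(Y_v)_{v\in V}$ by \eqref{eq:Y}\;
\For{$v\in V$}{
$Z_v\gets$ the median of the copies of $Y_v$\;
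$h_v\gets\frac34\tilde B_2(v)$ and $\theta_v\gets\Gamma^2\min\{1,2h_v\}/9$\;
$[L_v,U_v]\gets\{\beta\ge h_v:(Z_v-\beta)^2\le\theta_v\beta\}$\label{ln:int}\;
$\tilde B(v)\gets\sqrt{L_vU_v}$\;
}
Rank the nodes by decreasing $\tilde B$\;
\caption{\HR}\label{alg:main}
\end{algorithm}

\subsection{Correctness and Complexity}

\begin{theorem}\label{thm:main}
Let $G$ be unweighted, directed or undirected, and let $2\le\Gamma\le n$. \HR{} makes $O((n/\Gamma)\log(n/\delta))$ searches and runs in expected time
\[
O\Bigl(\bigl(mn/\Gamma+\min\{m\kappa,m^{1.41}\}\bigr)\log(n/\delta)\Bigr).
\]
With probability at least $1-\delta$, the following hold for all $v$.
\begin{enumerate}
\item[(a)] $L_v\le B(v)\le U_v$.
\item[(b)] $U_v\le\Gamma^2L_v$. Hence $\tilde B$ is a $\Gamma$-approximation, and the ranking has resolution $\Gamma^2$.
\item[(c)] If $0<\epsilon\le1$ and $B(v)\ge\Gamma^2w(v)/\epsilon^2$, then $U_v\le(1+\epsilon)^2L_v$. Hence $\tilde B(v)$ is within a factor $1+\epsilon$ of $B(v)$.
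\end{enumerate}
\end{theorem}
\begin{proof}
The costs follow from Lemma~\ref{lem:estimator} and the better bound in Theorem~\ref{thm:twohop}. With probability at least $1-\delta/2$, the first step gives $h_v\le B_2(v)\le2h_v$ for all $v$. Condition on such an outcome. If $B_2(v)=0$, then $f_v=0$ by Lemma~\ref{lem:max}, so $L_v=U_v=B(v)=0$. Assume from now on that $B_2(v)>0$.

(a) Corollary~\ref{cor:var} gives
\[
\Var\,Y_v\le\Gamma^2w(v)B(v)/36\le\theta_vB(v)/4 .
\]
By Chebyshev's inequality, each copy is within $\sqrt{\theta_vB(v)}$ of $B(v)$ with probability at least $3/4$. By Hoeffding's inequality, the median is farther away with probability at most $e^{-K/8}\le\delta/(2n)$. Since $B(v)\ge B_2(v)\ge h_v$, a union bound proves (a).

(b) Both ends of the interval satisfy the condition in line~\ref{ln:int}. Therefore
\[
U_v-L_v\le|U_v-Z_v|+|Z_v-L_v|\le\sqrt{\theta_v}\bigl(\sqrt{U_v}+\sqrt{L_v}\bigr).
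\]
So $\sqrt{U_v}-\sqrt{L_v}\le\sqrt{\theta_v}$, that is,
\begin{equation}\label{eq:ratio}
\sqrt{U_v/L_v}\le1+\sqrt{\theta_v/L_v}.
\end{equation}
Now $L_v\ge h_v$ and $\theta_v\le2\Gamma^2h_v/9$. The right side is thus at most $1+\Gamma/2\le\Gamma$. The geometric mean of the two ends is within a factor $\sqrt{U_v/L_v}$ of every point of the interval.

(c) Here $\theta_v\le2\Gamma^2w(v)/9\le\epsilon^2B(v)/4$. Hence
\[
\sqrt{L_v}\ge\sqrt{B(v)}-\sqrt{\theta_v}\ge\tfrac12\sqrt{B(v)},
\]
and the right side of \eqref{eq:ratio} is at most $1+\epsilon$.
\end{proof}

The intervals also certify Spearman's correlation, the measure used in \cite{saphyra}, for any subset and without the ground truth. Ties are broken by node identifiers in both rankings.

\begin{corol}
Suppose (a) holds for all nodes, and take any set of $k\ge2$ nodes. Let $\varphi$ be the fraction of its pairs whose intervals intersect and are not both $\{0\}$. The computed and true rankings of this set have Spearman correlation at least $1-6\varphi$.
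\end{corol}
\begin{proof}
Only the pairs counted by $\varphi$ can be inverted. The absolute rank difference $\Delta_i$ of a node is at most $k-1$, and at most the number of inverted pairs that contain it. So $\sum_i\Delta_i^2\le\varphi k(k-1)^2$. The correlation is $1-6\sum_i\Delta_i^2/(k(k^2-1))$.
\end{proof}

\noindent\textbf{Precision.} Path counts may have $\Theta(n)$ bits, and \eqref{eq:Y} contains a subtraction. Neither forces long arithmetic. Each of the three terms is computed from nonnegative numbers without subtraction, and is at most $n^2w(v)$ by Lemma~\ref{lem:max}. Floating-point numbers of $O(\log n)$ bits therefore give $Y_v$ up to an error $w(v)/3\le\frac12\sqrt{\theta_vB(v)}$. Doubling $R$ absorbs this error.

\section{Lower bounds}\label{sec:lower}

All graphs constructed here are undirected and unweighted. The first three results concern rankings, so they apply to approximations as well.

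\subsection{The term $mn/\Gamma$}

The \emph{$k$-Cycle hypothesis} \cite{AHRVW19} concerns directed graphs with $M$ arcs. It says that for every $\eta>0$ there is a length $\ell$ such that no algorithm, even a randomized one, detects $\ell$-cycles in time $O(M^{2-\eta})$.

\begin{theorem}\label{thm:cycle}
Fix $\ell\ge3$, and let $1\le\Gamma\le N\le M$. Detecting an $\ell$-cycle in a directed graph with at most $N$ nodes and $M$ arcs reduces, in randomized time $O(\Gamma M)$, to $O(\Gamma)$ rankings with resolution $\Gamma^2$. Each ranks $O(N/\Gamma)$ nodes of a graph with $O(N)$ nodes and $O(M)$ edges.
\end{theorem}
\begin{proof}
We start with color coding \cite{AYZ95}. Color the nodes randomly with $0,\dots,\ell-1$, and keep the arcs from each color $j$ to color $j+1\bmod\ell$. A given $\ell$-cycle survives with constant probability.

Form an undirected graph $H$ with layers $0,\dots,\ell$. For $j<\ell$, layer $j$ is color $j$. Layer $\ell$ holds a copy $\bar u$ of each node $u$ of color $0$, and the arcs into $u$ are moved to $\bar u$. Call $u$ \emph{cyclic} if $d_H(u,\bar u)=\ell$. This holds exactly when $u$ lies on a surviving $\ell$-cycle. Otherwise $d_H(u,\bar u)\ge\ell+2$, by parity.

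\emph{Construction.} Split layer $0$ into at most $\lceil\Gamma\rceil$ batches of size at most $\lceil N/\Gamma\rceil$, and let $b=\lfloor\ell\Gamma\rfloor+1$. For one batch, take two copies $H^0,H^1$ of $H$. For each $u$ in the batch, add a node $v_u$, and for $i\in\{0,1\}$ add:
\begin{itemize}
\item a node $x_u^i$ adjacent to $v_u$;
\item a new path of length $\ell$ from $x_u^i$ to $u^i$, called an \emph{arm};
\item $b$ leaves attached to $u^i$;
\item an edge between $\bar u^i$ and $x_u^{1-i}$;
\item a node $z_u^i$ adjacent to $\bar u^i$ and $x_u^i$.
\end{itemize}
The graph has $O(N)$ nodes and $O(M)$ edges.

\emph{If $u$ is cyclic, then $B(v_u)\le2\ell^2$.} A shortest path with inner node $v_u$ contains the segment $x_u^0,v_u,x_u^1$. Both $z_u^0$ and $\bar u^1$ are within distance $2$ of $x_u^1$, so the path cannot continue from $x_u^0$ to either of them. It can only follow the arm. It cannot reach $u^0$, because $d(u^0,x_u^1)\le\ell+1$ through $\bar u^0$, while the route through $v_u$ has length $\ell+2$. So there are at most $\ell$ possible ends on this side. The same holds on the other side.

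\emph{If $u$ is not cyclic, then $B(v_u)\ge2b^2$.} It suffices to show that the path along the two arms, of length $2\ell+2$, is the only shortest path from $u^0$ to $u^1$. Let $X$ be the set of all nodes $x_t^i$, where $t$ ranges over the batch. Every path from $u^0$ to $u^1$ meets $X$. Once $X$ is removed, the arms, the leaves and the nodes $z_t^i$ are dead ends. The length of the path up to its first node in $X$ is therefore bounded below as follows, where $t\ne u$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
First node in $X$ & $x_u^0$ & $x_t^1$ & $x_t^0$ & $x_u^1$\\
Length at least & $\ell$ & $\ell+1$ & $\ell+2$ & $\ell+3$\\
\bottomrule
\end{tabular}
\end{center}
Only the arm attains the first entry. The last entry uses that $u$ is not cyclic. The same bounds, with the superscripts exchanged, hold for the length after the last node in $X$.

If the first and last nodes in $X$ coincide, the two bounds add up to $2\ell+3$. If they differ, at least two edges lie between them, since $X$ is an independent set. A length of at most $2\ell+2$ then forces the two arms of $u$, joined through a common neighbor of $x_u^0$ and $x_u^1$. The only such neighbor is $v_u$.

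\emph{Decision.} We have $2b^2>\Gamma^2\cdot2\ell^2$. So a ranking of the $v_u$ with resolution $\Gamma^2$ puts all those with cyclic $u$ at the end. We test the last one by a breadth-first search in $H$. Doing this for each batch, and repeating a constant number of times, finds a cycle with probability at least $2/3$ if there is one.
\end{proof}

\begin{corol}\label{cor:cycle}
Let $0<\gamma<1$ and $\eta>0$. Under the $k$-Cycle hypothesis, no algorithm ranks all graphs with $n$ nodes and $O(n)$ edges with resolution $n^{2\gamma}$ in time $O(n^{2-\gamma-\eta})$.
\end{corol}
\begin{proof}
We may assume that $\eta<1-\gamma$. Apply Theorem~\ref{thm:cycle} with $N=M$, pad each graph with isolated nodes to a common size $n=\Theta(M)$, and take $\Gamma=n^\gamma$. For every $\ell$, the total time would be $O(M^{2-\eta}+M^{1+\gamma})=O(M^{2-\eta})$.
\end{proof}

On such graphs \HR{} takes time $\tO(n^{2-\gamma}+n^{1.41})$. The exponents match for $\gamma\le0.59$. The reduction ranks only $O(n^{1-\gamma})$ nodes. In this range, under the same hypothesis, a subset of that size thus has the same time exponent as the whole network.

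\subsection{The additive term}

The next reduction is essentially the one of Kratsch and Spinrad \cite{KS06} for simplicial nodes.

\begin{lemma}\label{lem:triangle}
Triangle detection in a graph $H$ with $N$ nodes reduces, in time $O(N^2)$, to one ranking with any finite resolution of a graph with $3N$ nodes.
\end{lemma}
\begin{proof}
Take three copies $V_1,V_2,V_3$ of the nodes of $H$. Join $V_1$ to $V_2$ and to $V_3$ as in $H$. Make $V_2\cup V_3$ a clique, and delete the edges between $V_2$ and $V_3$ that correspond to edges of $H$. A node of $V_1$ has an open wedge exactly when it lies in a triangle of $H$. By Corollary~\ref{cor:var}, these are the nodes of $V_1$ with positive BC. They precede the others, so it suffices to test the first node of $V_1$.
\end{proof}

After padding, this graph has $n=\Theta(N^2)$ nodes and at most $n$ edges. A combinatorial algorithm with time $O(n^{3/2-\eta})$ would therefore give truly subcubic combinatorial Boolean matrix multiplication \cite{VW18}. Without matrix multiplication, \HR{} takes time $\tO(n^{2-\gamma}+n^{3/2})$ on sparse graphs.

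\subsection{The number of searches}

\begin{theorem}\label{thm:search}
Let $r\ge2$ and $\Gamma\ge1$. Suppose an algorithm is given $B_2,\dots,B_r$ for all nodes and the node sets of the bi-components, and otherwise learns about the graph only through searches. Suppose it achieves resolution $\Gamma^2$ with probability above $1/2$ on every connected graph with $n$ nodes and $O(n)$ edges. Then it makes at least $\lfloor(n-1)/(37r\Gamma)\rfloor$ searches in the worst case.
\end{theorem}
\begin{proof}
Let $L=2r+2$ and $b=\lceil3L\Gamma\rceil$. A \emph{unit} has six \emph{legs}, which are paths that hang from a root $o$ and have nodes at depths $1,\dots,L$. The six nodes at depth $1$ form a clique. Legs 1 and 2 each carry $b$ leaves, attached to the node at depth $r+2$. Let $e_j$ be the deepest node of leg $j$. In the first variant of the unit, $e_5$ is joined to $e_1,e_2$, and $e_6$ is joined to $e_3,e_4$. In the second variant, $e_5$ and $e_6$ exchange these edges.

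A unit has $6L+2b\le37r\Gamma$ nodes. Attach $\lfloor(n-1)/(37r\Gamma)\rfloor$ units to one root, and make the remaining nodes leaves of the root. Choose the variants independently and uniformly.

\emph{The ranking reveals each variant.} Consider the first variant. The two nodes that carry leaves are joined through $e_5$ by a path of length $2r+2$. Every other path between them visits depth $1$ and is longer. So $B(e_5)\ge2b^2\ge18L^2\Gamma^2$.

A node $s$ outside legs 3, 4 and 6 is equidistant from their three top nodes, and hence from $e_3,e_4,e_6$. So $e_6$ is not an inner node of any shortest path from $s$. This gives $B(e_6)\le9L^2$, and $e_5$ must precede $e_6$. In the second variant, the opposite order is forced.

\emph{Only a search inside a unit reveals its variant.} Paths from outside enter through $o$. The variable edges join nodes of equal depth, so they lie on no shortest path from outside. In both variants, the six legs and $o$ form one bi-component.

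It remains to compare the values $B_2,\dots,B_r$. Exchanging legs 5 and 6 is an isomorphism between the variants. So it suffices that corresponding nodes of these two legs have equal values. The leaves of the unit are more than $r$ steps from both legs, and do not affect these values. Without those leaves, exchanging legs $(1,2,5)$ with legs $(3,4,6)$ is an automorphism, which gives the equality.

With fewer searches than units, some unit contains no searched node. Its variant is still uniform given all that the algorithm has seen. The success probability is then at most $1/2$.
\end{proof}

For $r=2$, this matches Theorem~\ref{thm:main} up to the logarithm. The same graphs show why single paths are the wrong samples. Only pairs inside a unit use its nodes $e_5$ and $e_6$. A random shortest path therefore has one of them as an inner node with probability $O(\Gamma^2/n^2)$. An estimator that adds such hits to the 2-hop value needs $\Omega(n^2/\Gamma^2)$ uniformly sampled paths to separate them.

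\subsection{Exact values and a third hop}

In the \emph{Orthogonal Vectors} problem (OV), we are given $N$ nonzero vectors in $\{0,1\}^D$ and ask whether two of them are orthogonal.

\begin{theorem}\label{thm:ov}
Let $0<\eta<1$. Suppose one of the following tasks can be solved in time $O(m^{2-\eta})$ on graphs of degeneracy $n^{o(1)}$:
\begin{enumerate}
\item[(a)] computing $B_2(v)$ exactly for one given node;
\item[(b)] approximating $B_3(v)$ for all nodes within a constant factor $\Gamma$.
\end{enumerate}
Then OV with $D=N^{o(1)}$ can be solved in time $N^{2-\eta+o(1)}$.
\end{theorem}
\begin{proof}
Both reductions start from the graph with a node for each vector and each coordinate, in which a vector is adjacent to the coordinates where it equals $1$.

(a) Add $j$ nodes adjacent to all vectors, and let $v$ be one of them. Let $N_i$ count the ordered pairs of different vector nodes with inner product $i$. Then $B_2(v)=\sum_{i=0}^DN_i/(i+j)$. The choices $j=1,\dots,D+1$ give a linear system whose matrix is the Hilbert matrix. It is invertible, so we obtain $N_0$.

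(b) Add $t=\lceil\Gamma^2(D+2)^2\rceil$ \emph{clones} of each vector, adjacent to the same coordinates. Add a neighbor $v_a$ to each original vector $a$. Add two adjacent nodes $y$ and $z$, both adjacent to all coordinates and all $v_a$. Finally, join $y$ to all original vectors and $z$ to all clones.

The only open wedges at $v_a$ are $(a,z)$ and $(z,a)$. Every neighbor of $a$ is adjacent to $z$, so a shortest path with inner node $v_a$ has $a$ as one end. The neighbors of $z$ at distance $3$ from $a$ are exactly the clones of the vectors orthogonal to $a$. If there are none, then $B_3(v_a)=2/c(a,z)\le1$. Otherwise there are at least $t$ such clones, and each is joined to $a$ by at most $(D+2)(D+1)$ shortest paths. Then $B_3(v_a)>\Gamma^2$. So the estimate of $B_3(v_a)$ exceeds $\Gamma$ exactly when $a$ has an orthogonal partner.

All these graphs have $N^{1+o(1)}$ edges and degeneracy $O(D)$.
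\end{proof}

\section{Conclusion}

In an unweighted graph, the 2-hop paths bound each centrality from below and control the error of sampling it. They can be approximated in about the time needed to count triangles. Together with $\tO(n/\Gamma)$ searches, they determine every centrality within a factor $\Gamma$. The lower bounds show that the values for a larger fixed radius would save at most a logarithmic factor in searches. They also show that, under the $k$-Cycle hypothesis, truly subquadratic time on sparse graphs forces a polynomial factor.

Two questions remain. For factors above $n^{0.59}$ on sparse graphs, we do not know the best running time when fast matrix multiplication is allowed. It also remains to measure how narrow the certified intervals are on real networks.

\end{document}
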